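\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}

\title{Offset Entropy and the Space Complexity of Online Regression}
\author{Claude}
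\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a deterministic forecaster needs for online regression with square loss, for general star-shaped classes of regression functions. The answer is given by a new covering number, the \emph{offset entropy}. It requires the mean of every mixture of functions in the class to be approximated pointwise, with an allowance equal to the variance of the mixture. Whenever offset entropy grows as $\beta^{-p}$, the minimax regret with $S$ bits of memory is $V_n+nS^{-1/p}$ up to logarithmic factors, where $V_n$ is the minimax regret with unlimited memory. For convex classes, offset entropy equals metric entropy in the supremum norm. Thus sequential entropy governs the number of rounds, metric entropy governs the number of bits, and one forecaster is optimal in both at once.

No basis, kernel or smoothness is assumed. The forecaster runs a minimax relaxation on a mergeable summary of the data, which retains the excess loss of every function in the class up to a small relative error.
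\end{abstract}

\section{Introduction}

In online regression, a forecaster meets pairs $(x_1,y_1),\ldots,(x_n,y_n)$ one at a time. It sees $x_t$, announces $\hat y_t$, and then learns $y_t$. Nothing is assumed about the origin of the data, and the forecaster is judged by its regret
\begin{align}\label{eq:regret}
\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2
\end{align}
against a class of functions $\F$. One reason to process data as a stream is to avoid storing it. We ask how much has to be stored.

Vovk \cite{Vovk06} bounded regret through the metric entropy of $\F$ in the supremum norm. Rakhlin and Sridharan \cite{RS14} showed that the minimax regret $V_n$ is governed instead by sequential entropy \cite{RST15}, which may be finite when metric entropy is not. Their lower bounds were strengthened in \cite{JPR25}. Neither approach economizes on memory. Aggregation over a net maintains a number of weights exponential in the entropy, and the generic forecaster of \cite{RS14} consults the whole history. More compact forecasters exist for particular classes, such as H\"older balls \cite{GG15} and kernel classes \cite{JGR19}. The Burkholder method \cite{FRS18} replaces the history by a sufficient statistic, but does not say how small a statistic a given class admits.

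Sharp memory bounds are known in a few special settings. For i.i.d.\ data from a well-specified smooth model, the memory needed for optimal estimation is identified in \cite{ZS22,QL22}. For individual sequences, finite-state prediction against constant predictors is studied in \cite{MF04,DF14}, and prediction with finitely many experts in \cite{SWXZ22,PZ23,PR23,WZZ23}. We know of no complexity measure that does for memory what sequential entropy does for regret.

This paper supplies one. Call a set of functions an \emph{offset cover} at scale $\beta$ if, for every mixture of functions from $\F$, one of its elements is everywhere within $\beta$ plus the variance of the mixture from the mean of the mixture. A short argument shows that the states of a forecaster with average regret $\beta$ form an offset cover. Our main result is the converse. If $\F$ is star-shaped and the logarithm of the size of the smallest offset cover grows as $\beta^{-p}$, then the minimax regret of deterministic forecasters with $S$ bits of memory satisfies
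\[
V_{n,S}=\tilde\Theta\left(V_n+nS^{-1/p}\right).
\]
The two terms do not interact. Up to logarithmic factors, a forecaster that can barely name an element of the cover learns as fast as one that remembers everything.

For convex classes, offset covers are ordinary pointwise covers. So the entropy used by Vovk, which is the wrong measure of regret, is the right measure of memory. For nonconvex classes, the exponent $p$ can differ both from the entropy exponent of the class and from that of its convex hull (Example~\ref{ex:tone}).

The main difficulty is that fast rates depend on second-order information: the forecaster has to know how far each $f\in\F$ has been from its past predictions. For linear regression this information is a matrix. For a general class there is no evident way to write it down. We show that it can be encoded, with small relative error, in about as many bits as one element of the cover. The proof splits the square into pieces of dyadic amplitude $\gamma$. The piece at amplitude $\gamma$ costs the product of the entropies at scales $\gamma$ and $\beta/\gamma$, which is $\beta^{-p}$ for every $\gamma$.

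Several ingredients are borrowed. These are relaxations \cite{RSS12,RS14}, Vovk's leading strategies \cite{Vovk08}, the merge-and-reduce scheme of Bentley and Saxe \cite{BS80}, and Maurey's sampling argument \cite{Pisier81}. Reading a norm off an empirical characteristic function appears in \cite{KNW10}, and refining a quadratic form through a chain of coarser ones appears in \cite{KLMMS14}. We also need a form of duality of metric entropy. Duality holds under $K$-convexity \cite{BPST89,AMST04} and up to logarithms of the dimension \cite{Milman07}, while a recent preprint shows that it fails with universal constants \cite{OpenAI26}. We include a proof of the dimension-free version that we use.

\section{Background}

Let $\X$ be a set and $\F$ a nonempty class of functions $\X\to[-1,1]$. Predictions and responses lie in $[-2,2]$. As in the lower bounds of \cite{RS14,JPR25}, this interval is wider than the range of the class. We write $V_n$ for the infimum, over deterministic forecasters, of the worst-case value of \eqref{eq:regret}. Logarithms are in base $2$, and $\|\cdot\|$ is the supremum norm.

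\begin{definition}
A forecaster with $S$ bits of memory consists of an initial state $s_0\in\{0,1\}^S$ and two maps $\pi,\tau$, which may depend on $\F$ and $n$. On round $t$ it predicts $\hat y_t=\pi(s_{t-1},x_t)$ and moves to the state $s_t=\tau(s_{t-1},x_t,y_t)\in\{0,1\}^S$. The minimax regret over such forecasters is denoted by $V_{n,S}$.
\end{definition}

The model charges for everything carried from one round to the next, including the clock. It does not charge for computation within a round.

A \emph{mixture} is a finitely supported probability measure $\lambda$ on $\F$. Its mean and variance are
\[
m_\lambda(x)=\En_{f\sim\lambda}f(x),\qquad v_\lambda(x)=\En_{f\sim\lambda}(f(x)-m_\lambda(x))^2 .
\]

\begin{definition}
A set $H$ of real functions on $\X$ is an \emph{offset cover} of $\F$ at scale $\beta$ if
\[
\forall\lambda,~\exists h\in H\quad\text{s.t.}\quad |h(x)-m_\lambda(x)|-v_\lambda(x)\le\beta\quad\text{for all }x\in\X .
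\]
The \emph{offset entropy} $\cM(\beta)$ is the logarithm of the size of the smallest offset cover.
\end{definition}

Restricting $\lambda$ to point masses gives the metric entropy $\cH(\beta,\F)$ in the supremum norm. Hence
\begin{align}\label{eq:sandwich}
\cH(\beta,\F)\le\cM(\beta)\le\cH(\beta,\conv\F),
\end{align}
and the three quantities coincide for convex classes.

The class $\F$ is \emph{star-shaped} if there is $f_0\in\F$ such that $f_0+\alpha(f-f_0)\in\F$ for all $f\in\F$ and $\alpha\in[0,1]$. This includes all convex classes and all classes closed under shrinking towards zero, such as norm-bounded sparse or low-rank predictors and neural networks with a linear output layer. For such classes the weight of the variance can be adjusted.

\begin{lemma}\label{lem:scale}
Let $\F$ be star-shaped, $\alpha\in(0,1]$ and $b>0$. There is a set of $2^{\cM(\alpha b)}$ functions that contains, for every mixture $\lambda$, some $h$ with $|h-m_\lambda|\le\alpha v_\lambda+b$ on $\X$. In particular, $\cH(2\sqrt\beta,\conv\F)\le\cM(\beta)$ for $\beta\le1$.
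\end{lemma}

The cost of second-order information will be measured by
\[
\cM^\star(\beta)=\sup\left\{(1+\cM(a))(1+\cM(b)):~a,b\in(0,1],~ab\ge\beta\right\}.
\]
For $\beta\le1$ we have $1+\cM(\beta)\le\cM^\star(\beta)\le(1+\cM(\beta))^2$. Moreover, $\cM^\star(\beta)=O(\beta^{-p})$ whenever $\cM(\beta)=O(\beta^{-p})$.

Finally, an $\X$-valued tree $\x$ is a sequence of maps $\x_t:\{\pm1\}^{t-1}\to\X$. With $\epsilon$ denoting independent random signs, the sequential Rademacher complexity is $\Rad_n=\sup_\x\En\sup_{f\in\F}\sum_{t=1}^n\epsilon_tf(\x_t(\epsilon))$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $\F$ be star-shaped. Suppose that for some $p>0$ and $q\ge0$, as $\beta\to0$,
\[
\cM(\beta)=\Omega(\beta^{-p})\qquad\text{and}\qquad\cM(\beta)=O\left(\beta^{-p}\log^q(1/\beta)\right).
\]
Then there are $c,C>0$, depending only on $p$, $q$ and the implied constants, such that for all $n\ge2$ and $S\ge1$,
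\[
\max\left\{V_n,~c\,nS^{-1/p}\right\}~\le~V_{n,S}~\le~8V_n+C\left(1+nS^{-1/p}\right)\log^Cn .
\]
For convex $\F$, the hypothesis is a condition on metric entropy in the supremum norm.
\end{theorem}

Up to logarithmic factors, therefore, the minimax regret is attainable with $(n/V_n)^p$ bits and with no fewer. The theorem follows from two bounds that need no growth assumption. In the upper bounds and in all the lemmas leading to them, we fix $n\ge2$ and $\beta\in[1/n,1]$ with $\cM(\beta)<\infty$, and set
\begin{align}\label{eq:params}
\Lambda=C_0\log\big(2n(1+\cM(\beta))\big),\qquad\theta=\Lambda^{-4},\qquad\delta=\Lambda^{36}\beta,\qquad L=\lfloor\log n\rfloor+1 .
\end{align}
Here $C_0$ is a sufficiently large absolute constant. We have not optimized the powers of $\Lambda$.

\begin{theorem}\label{thm:upper}
If $\F$ is star-shaped and $S\ge\Lambda^{16}\cM^\star(\beta)$, then $V_{n,S}\le8V_n+\Lambda^{36}n\beta$.
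\end{theorem}

\begin{theorem}\label{thm:lower}
For every class $\F$ and every $\beta>0$, if $S<\cM(\beta)$, then $V_{n,S}\ge2n\beta$ for all $n$.
\end{theorem}

For convex classes, $\cM^\star$ can be replaced by $\cM$ at the price of the slower Rademacher rate.

\begin{theorem}\label{thm:convex}
If $\F$ is convex and $S\ge\Lambda^3(1+\cH(\beta,\F))$, then $V_{n,S}\le6\Rad_n+\Lambda^2n\beta$.
\end{theorem}

\begin{remark}
By Theorems~\ref{thm:lower} and \ref{thm:convex}, metric entropy determines the memory needed for a given average regret for every convex class, whatever its growth. In $d$-dimensional linear regression, $\cM$ is of order $d$ and $\cM^\star$ of order $d^2$, up to logarithms. These are the memory requirements of gradient descent and of the Vovk--Azoury--Warmuth forecaster. Theorem~\ref{thm:main} says that the gap between first- and second-order methods disappears under polynomial entropy growth.
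\end{remark}

\begin{remark}
Our forecaster, like the generic one of \cite{RS14}, is not computationally efficient in general. For a class that is not star-shaped, the upper bound applies to its star hull, and we do not claim that it matches Theorem~\ref{thm:lower}. The lower bound does not cover randomized forecasters whose state is hidden from Nature.
\end{remark}

We now derive the theorems from lemmas stated in the rest of the paper. The lemmas are proved in the appendix, and Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Clearly $V_{n,S}\ge V_n$. For small enough $c$ we have $\cM(cS^{-1/p})>S$ for all $S\ge1$, so Theorem~\ref{thm:lower} gives the other lower bound.

Uniformly over $\beta\in[1/n,1]$, we have $\Lambda=O(\log n)$ and $\cM^\star(\beta)=O(\beta^{-p}\log^{2q}n)$. Take
\[
\beta=\max\left\{1/n,~\left(C'S^{-1}\log^{16+2q}n\right)^{1/p}\right\}
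\]
with $C'$ large. If $\beta\le1$, apply Theorem~\ref{thm:upper}. Otherwise the constant prediction $0$, whose regret is at most $4n$, meets the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
If $\delta>4$, predict $0$. Otherwise Lemma~\ref{lem:summary} gives a partition with $k=\Lambda^{15}\cM^\star(\beta)$ bits. Lemma~\ref{lem:forecaster}(i) turns it into a forecaster with at most $L(k+2)\le\Lambda k$ bits and regret at most $8V_n+n\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}}]
With the notation \eqref{eq:ZQ} below, the functions $\nu\mapsto Z_\nu(f)/6$, $f\in\F$, form a convex class on $\cP$ bounded by $1$. A $\beta$-net of $\F$ splits this class into at most $2^{\cH(\beta,\F)}$ sets of diameter at most $\beta$. Lemma~\ref{lem:duality} gives a partition of $\cP$ with $\Lambda^2(1+\cH(\beta,\F))$ bits, on whose cells each $Z_\nu(f)$ oscillates by at most $6\Lambda\beta$. Now apply Lemma~\ref{lem:forecaster}(ii) and use $24L\le\Lambda$.
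\end{proof}

\subsection{Summaries of the Data and the Refinement Technique}

Let $\cP$ be the convex set of finitely supported probability measures on triples $(x,u,y)\in\X\times[-1,1]\times[-2,2]$. We think of $\nu\in\cP$ as the empirical distribution of covariates, predictions and responses over a block of rounds. Put
\begin{align}\label{eq:ZQ}
Z_\nu(f)=\En_\nu(y-u)(f(x)-u),\qquad Q_\nu(f)=\En_\nu(f(x)-u)^2 .
\end{align}
The average regret against $f$ on the block is $2Z_\nu(f)-Q_\nu(f)$. A \emph{partition with $k$ bits} is a partition into at most $2^k$ cells. The next lemma is the core of the paper.

\begin{lemma}\label{lem:summary}
Let $\F$ be star-shaped and $\delta\le4$. There is a partition of $\cP$ with $\Lambda^{15}\cM^\star(\beta)$ bits such that, for all $\nu,\nu'$ in the same cell and all $f\in\F$,
\begin{align}\label{eq:summary}
\max\big\{|Z_\nu(f)-Z_{\nu'}(f)|,~|Q_\nu(f)-Q_{\nu'}(f)|\big\}\le\frac{Q_{\nu'}(f)+\delta}{\Lambda}.
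\end{align}
\end{lemma}

The partition is built in stages. Each stage treats only those functions that are already known to be close to the predictions. For $K\subseteq\F$ and $\sigma>0$, let
\[
\cP(K,\sigma)=\{\nu\in\cP:~Q_\nu(f)\le\sigma\text{ for all }f\in K\}.
\]

\begin{lemma}\label{lem:local}
Let $\F$ be star-shaped, $K\subseteq\F$ and $\delta\le\sigma\le4$. There is a partition of $\cP(K,\sigma)$ with $\Lambda^{14}\cM^\star(\beta)$ bits such that, for every $f\in K$, both $Z_\nu(f)$ and $Q_\nu(f)$ oscillate by at most $\sigma/(4\Lambda)$ on each cell.
\end{lemma}

Offset entropy counts mixtures, whereas Lemma~\ref{lem:local} counts data sets. We pass from one to the other with the following quantitative Arzel\`a--Ascoli theorem. Without convexity, the number of bits in its conclusion could be exponential in $k$.

\begin{lemma}\label{lem:duality}
Let $\G$ be a convex class of functions $\Z\to[-1,1]$, and let $k\ge1$ and $\varepsilon\in(0,1]$. Suppose $\G$ has a partition with $k$ bits into sets of diameter at most $\varepsilon$. Put $R=C_1\log(2k/\varepsilon)$, where $C_1$ is an absolute constant. Then $\Z$ has a partition with $R^2k$ bits such that every $g\in\G$ oscillates by at most $R\varepsilon$ on each cell.
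\end{lemma}

We apply this lemma only with $k\le3\Lambda^{11}\cM^\star(\beta)$ and $\varepsilon\ge\min\{1/n,\Lambda^{-3}\}$. For $C_0$ large, this ensures $R\le\Lambda$ in every application.

It remains to encode the function $\nu\mapsto\En_{f\sim\lambda}Q_\nu(f)$ of a mixture $\lambda$. This is not a function of the mean $m_\lambda$, so an offset cover does not apply to it directly. We use the truncated squares
\[
\chi_\gamma(s)=2\gamma^2(1-\cos(s/\gamma)),\qquad Q^\gamma_\nu(f)=\En_\nu\,\chi_\gamma(f(x)-u).
\]
The value $Q^\gamma_\nu(f)$ can be read off the characteristic function of a random \emph{linear} statistic of $f$. This leads to the following sampling bound.

\begin{lemma}\label{lem:sampling}
In the setting of Lemma~\ref{lem:local}, let $\sqrt{\theta\sigma}\le\gamma\le2\theta^{-1/2}$ and $\kappa=\min\{\gamma,\sigma/\gamma\}$. Let $f_1,\ldots,f_r$ be drawn independently from a mixture $\lambda$ supported on $K$, where $r\ge2\Lambda^{10}(1+\cM(\theta^6\kappa))$. Then
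\[
\En\sup_{\nu\in\cP(K,\sigma)}\left|\En_{f\sim\lambda}Q^\gamma_\nu(f)-\frac1r\sum_{i=1}^rQ^\gamma_\nu(f_i)\right|\le129\,\theta\sigma .
\]
\end{lemma}

For $\gamma\ge\sqrt\sigma$, the number of samples is roughly the entropy at scale $\sigma/\gamma$. To evaluate the difference $Q_\nu^{2\gamma}-Q_\nu^\gamma$, each sample need only be described at a scale of roughly $\gamma$. This is the origin of the product in $\cM^\star$.

\section{Further Examples}

\begin{example}[Besov spaces and shape constraints]
Let $\F$ be a centered ball in the Besov space $B^s_{a,b}([0,1]^d)$ with $a,b\ge1$ and $s>d/a$, scaled to take values in $[-1,1]$. Its metric entropy is of order $\beta^{-d/s}$ \cite{ET96}. The upper bound on $V_n$ from \cite{RS14} is matched by the usual construction with disjoint bumps, so
\[
\tfrac1nV_{n,S}=\tilde\Theta\left(n^{-\frac{2s}{2s+d}}+n^{-\frac sd}+S^{-\frac sd}\right).
\]
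For $s>d/2$, optimal regret requires about $V_n^2$ bits. Theorem~\ref{thm:main} applies equally to classes defined by a shape constraint. For bounded Lipschitz convex functions on $[0,1]^d$ we have $p=d/2$ \cite{Bronshtein76}, and so $V_{n,S}=\tilde\Theta(V_n+nS^{-2/d})$.
\end{example}

\begin{example}[Ellipsoids]
Let $\X$ be the unit ball of $\ell_2$ and $\F=\{\langle w,\cdot\rangle:\sum_jj^{2/p}w_j^2\le1\}$. Metric entropy is of order $\beta^{-p}$, while $V_n=O(\sqrt n)$ for every $p$. Optimal regret thus requires $\Omega(n^{p/2})$ bits, an arbitrarily large power of $n$. For the whole unit ball, regret $O(\sqrt n)$ is still attainable, but every forecaster with finitely many states suffers linear regret.
\end{example}

\begin{example}[Sparse linear predictors]
Let $\X=\{\pm1\}^M$, and let $\F$ consist of the linear functions whose coefficient vectors are nonnegative, $s$-sparse and sum to at most $1$. Here $V_n=O(s\log(Mn))$. The convex hull is a simplex in the $\ell_1$ metric, and comparing volumes gives $\cH(1/8,\conv\F)\ge M$. By Lemma~\ref{lem:scale}, $\cM(1/256)\ge M$. Hence $V_{n,S}\ge n/128$ whenever $S<M$.
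\end{example}

\begin{example}[A single tone]\label{ex:tone}
Fix $s\in(0,1/2)$ and consider, on $\X=[0,1]$,
\[
\F=\left\{x\mapsto a\cos(2\pi jx):~j\in\mathbb N,~j\ge1,~|a|\le j^{-s}\right\}.
\]
Then $\cH(\beta,\F)=O(\log(1/\beta))$ and $V_n=O(\log n)$. We show that $p=1$.

For $\xi\in\{\pm1\}^N$, consider the uniform mixture of the functions $a\xi_j\cos(2\pi jx)$, $j\le N$. Its variance is at most $a^2$. There are $2^{\Omega(N)}$ sign vectors at pairwise Hamming distance at least $N/4$. The corresponding means are $a/\sqrt{2N}$-separated in $L_2$, and hence in the supremum norm. For $a=1/(8\sqrt N)$ this separation exceeds $4a^2$, so $\cM(a^2)=\Omega(N)$. Thus $\cM(\beta)=\Omega(1/\beta)$. Taking $a=N^{-s}$ instead gives $\cH(\beta,\conv\F)=\Omega(\beta^{-2/(2s+1)})$.

For the upper bound, move a given mixture to a $\beta$-net of $\F$ whose size and Lipschitz constants are polynomial in $1/\beta$. The mean changes by at most $\beta$, and the new variance $v'$ is at most $2v_\lambda+2\beta^2$. By Bernstein's inequality and a union bound over a fine grid, some average of $O(\beta^{-1}\log(1/\beta))$ net elements is within $v'/2+\beta$ of the new mean everywhere. Counting these averages gives $\cM(\beta)=O(\beta^{-1}\log^2(1/\beta))$.

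Both inequalities in \eqref{eq:sandwich} are therefore polynomially loose, and $V_{n,S}=\tilde\Theta(1+n/S)$. Logarithmic regret for this two-parameter class requires memory nearly linear in $n$.
\end{example}

\section{Lower Bounds}\label{sec:lower}

Each state $s$ of a forecaster defines a function $\pi(s,\cdot)$ on $\X$. If these functions fail to cover some mixture, Nature can exploit the failure on every round. A related counting argument for finitely many experts appears in \cite{PZ23}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Since $S<\cM(\beta)$, the functions $\pi(s,\cdot)$ do not form an offset cover. So there is a mixture $\lambda$ such that, whatever the current state, Nature can choose $x_t$ with
\[
d_t:=|\hat y_t-m_\lambda(x_t)|>v_\lambda(x_t)+\beta .
\]
Let it respond with $y_t=2\sign(m_\lambda(x_t)-\hat y_t)$. Then $m_\lambda(x_t)$ lies between $\hat y_t$ and $y_t$, and $|y_t-m_\lambda(x_t)|\ge1$. Consequently,
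\[
(\hat y_t-y_t)^2-\En_{f\sim\lambda}(f(x_t)-y_t)^2=2d_t|y_t-m_\lambda(x_t)|+d_t^2-v_\lambda(x_t)\ge2\beta .
\]
Sum over $t$, and bound the infimum in \eqref{eq:regret} by the average over $\lambda$.
\end{proof}

The same bound holds in expectation for a randomized forecaster whose state is visible to Nature. One replaces $\pi(s,x)$ by its expectation and uses Jensen's inequality.

\section{Relaxations and Algorithms}

The forecaster spends half of the curvature of the loss on the errors in \eqref{eq:summary}. It therefore plays a game in which only the other half is available. For a bounded function $\ell:\F\to\reals$, let $\Rel_n(\ell)=\sup_f\ell(f)$ and
\begin{align}\label{eq:rel}
\Rel_{t-1}(\ell)=\sup_{x\in\X}\min_{u\in[-1,1]}\sup_{y\in[-2,2]}\Rel_t(\ell+\phi_{x,u,y}),
\end{align}
where
\[
\phi_{x,u,y}(f)=2(y-u)(f(x)-u)-\tfrac12(f(x)-u)^2 .
\]
By backward induction, $\Rel_t$ is monotone and $1$-Lipschitz in $\ell$. In particular the minimum is attained.

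\begin{lemma}\label{lem:half}
If $\F$ is star-shaped, then $\Rel_0(0)\le8V_n$.
\end{lemma}

The data are stored in a binary counter \cite{BS80}. Take a convex set with a finite partition, and let $\rho$ send each point to a fixed representative of its cell. Let $z_1,\ldots,z_n$ be a stream of points of the set. For each dyadic block $I=\{(i-1)2^j+1,\ldots,i2^j\}\subseteq[n]$, define
\[
a_I=\begin{cases}z_t&\text{if }I=\{t\},\\ \frac12(r_{I'}+r_{I''})&\text{if $I$ has halves }I',I'',\end{cases}
\qquad r_I=\rho(a_I).
\]
Let $\cD_t$ be the decomposition of $[t]$ into maximal dyadic blocks. After round $t$ the counter holds $t$ and the representatives $r_I$, $I\in\cD_t$. These are determined by the previous contents and $z_t$. If the partition has $k$ bits, they occupy at most $L(k+2)$ bits. Telescoping over the blocks that end at $t$ shows that the sum $\Sigma_t=\sum_{I\in\cD_t}|I|r_I$ obeys
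\begin{align}\label{eq:counter}
\Sigma_t=\Sigma_{t-1}+z_t+\sum_{I:\,\max I=t}|I|(r_I-a_I).
\end{align}
The sizes of all dyadic blocks in $[n]$ add up to at most $nL$.

\subsection{Recipe for designing forecasters with small memory}

For $\nu\in\cP$ and $c\ge0$, let $P^c_\nu=2Z_\nu-c(Q_\nu+\delta)$. This is a bounded function on $\F$.
\begin{enumerate}
\item Find a partition of $\cP$ that satisfies \eqref{eq:summary}.
\item Run the counter on the point masses $z_t$ at $(x_t,\hat y_t,y_t)$. From its contents form
\[
\ell_t=\sum_{I\in\cD_t}|I|\,P^{1/2+e(I)}_{r_I},\qquad\text{where }e(I)=\frac{3(1+\log|I|)}{\Lambda}.
\]
\item Given $x_t$, predict a minimizer $\hat y_t\in[-1,1]$ of $u\mapsto\sup_y\Rel_t(\ell_{t-1}+\phi_{x_t,u,y})$.
\end{enumerate}

\begin{lemma}\label{lem:forecaster}
Consider a partition of $\cP$ with $k$ bits.
\begin{enumerate}
\item[(i)] If it satisfies \eqref{eq:summary} and $\F$ is star-shaped, then the forecaster above uses at most $L(k+2)$ bits and has regret at most $8V_n+n\delta$.
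\item[(ii)] If every $Z_\nu(f)$ oscillates by at most $\varepsilon$ on each cell, then some forecaster with at most $L(k+2)$ bits has regret at most $6\Rad_n+4nL\varepsilon$.
\end{enumerate}
\end{lemma}

\appendix
\section{Proofs}

We use three standard facts. The first is the finite-class lemma of \cite{RST15}, and the other two are in \cite[Chapter 26]{SSBD14}.
\begin{itemize}
\item \emph{Finite classes.} For a finite set $W$ of $[-1,1]$-valued trees of depth $N$,
\[
\En\max_{\mathbf w\in W}\sum_{t=1}^N\epsilon_t\mathbf w_t(\epsilon)\le\sqrt{2N\log|W|}.
\]
\item \emph{Contraction.} For a bounded set $A\subset\reals^r$ and a $c$-Lipschitz function $\varphi$,
\[
\En\sup_{a\in A}\sum_i\epsilon_i\varphi(a_i)\le c\,\En\sup_{a\in A}\sum_i\epsilon_ia_i .
\]
\item \emph{Symmetrization.} The expected one-sided uniform deviation of i.i.d.\ averages from their means, in either direction, is at most twice the expected Rademacher average.
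\end{itemize}
All expectations below are finite sums, so no question of measurability arises.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scale}}]
Push $\lambda$ forward under $f\mapsto f_0+\alpha(f-f_0)$. The result is a mixture with mean $f_0+\alpha(m_\lambda-f_0)$ and variance $\alpha^2v_\lambda$. An offset cover at scale $\alpha b$ therefore contains some $h'$ with
\[
|h'-f_0-\alpha(m_\lambda-f_0)|\le\alpha^2v_\lambda+\alpha b .
\]
Take $h=f_0+(h'-f_0)/\alpha$. For the last claim, let $\alpha=b=\sqrt\beta$ and use $v_\lambda\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:duality}}]
We exchange the roles of points and functions. A point $z$ will be described by the state of a small-memory learner that has been taught the map $g\mapsto g(z)$.

Since $\G$ is convex, the class
\[
\G'=\conv(\G\cup-\G)=\{ag-(1-a)g':~g,g'\in\G,~a\in[0,1]\}
\]
is convex and symmetric. Record the cells of $g$ and $g'$, and the position of $a$ to within $\varepsilon/2$. This gives a partition of $\G'$ with $k'=\lceil2k+\log\lceil2/\varepsilon\rceil\rceil$ bits into sets of diameter at most $2\varepsilon$. Put $N=\lceil2(k'+1)/\varepsilon^2\rceil$ and $L'=\lfloor\log N\rfloor+1$. For a bounded function $\Sigma$ on $\Z$ and $0\le t\le N$, define
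\[
U_t(\Sigma)=\sup_\g\En\Big\|\Sigma+\sum_{j=1}^{N-t}\epsilon_j\g_j(\epsilon)\Big\|,
\]
where $\g$ ranges over $\G'$-valued trees. Each $U_t$ is $1$-Lipschitz, and $U_N(\Sigma)=\|\Sigma\|$.

We first bound $U_0(0)$. For the representative $h$ of each cell, choose $z_h\in\Z$ with $|h(z_h)|\ge\|h\|-2\varepsilon$. Every $g\in\G'$ then satisfies $\|g\|\le\max_h|g(z_h)|+6\varepsilon$. Apply this to $\frac1N\sum_j\epsilon_j\g_j(\epsilon)$, which belongs to $\G'$. The finite-class bound gives
\begin{align}\label{eq:U0}
U_0(0)\le6\varepsilon N+\sqrt{2N(k'+1)}\le7\varepsilon N .
\end{align}

Now run the counter on a stream $g_1,g_2,\ldots\in\G'$ with horizon $N$, and let
\[
u_t(g)=\tfrac12\big(U_t(\Sigma_{t-1}+g)-U_t(\Sigma_{t-1}-g)\big).
\]
Joining two trees under a root labeled $g$ shows that $U_{t-1}(\Sigma)\ge\frac12\big(U_t(\Sigma+g)+U_t(\Sigma-g)\big)$. Hence
\[
U_t(\Sigma_{t-1}+g)\le U_{t-1}(\Sigma_{t-1})+u_t(g).
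\]
The norms of the rounding terms in \eqref{eq:counter} add up to at most $2\varepsilon NL'$. So for every stream of length $N$,
\begin{align}\label{eq:teach}
\Big\|\sum_{t=1}^Ng_t\Big\|\le U_N(\Sigma_N)+2\varepsilon NL'\le\sum_{t=1}^Nu_t(g_t)+N\Delta,\qquad\Delta=(7+4L')\varepsilon,
\end{align}
where the second step uses \eqref{eq:U0}.

Fix $z\in\Z$. As long as there is $g\in\G'$ with $g(z)-u_t(g)>\Delta$, feed such a function to the counter as $g_t$. By \eqref{eq:teach}, this cannot succeed on all $N$ rounds. So for some $t\le N$ no such function exists. Since $\G'$ is symmetric and $u_t$ is odd,
\[
|g(z)-u_t(g)|\le\Delta\qquad\text{for all }g\in\G'.
\]
Label $z$ by the contents of the counter at that moment, which determine $u_t$. There are at most $N2^{L'k'}$ labels, and $|g(z)-g(z')|\le2\Delta$ whenever $z$ and $z'$ share a label. It remains to note that $L'=O(\log(2k/\varepsilon))$ and $k'=O(k\log(2/\varepsilon))$.
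\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sampling}}]
Throughout, $\nu$ ranges over $\cP(K,\sigma)$, which we may assume is nonempty. Since $\sigma\le4$, the range of $\gamma$ gives
\begin{align}\label{eq:kappa}
\sigma\sqrt\theta/2\le\kappa\le2 .
\end{align}
In particular $\theta^6\kappa\ge\theta^7\delta\ge\beta$. Fix $f_1,\ldots,f_r\in K$. We will show that
\begin{align}\label{eq:radQ}
\En_\epsilon\sup_\nu\frac1r\sum_{i=1}^r\epsilon_iQ^\gamma_\nu(f_i)\le32\,\theta\sigma .
\end{align}

\emph{Step 1: a characteristic function.} Let $T=\max\{1,\lfloor\gamma^2/\sigma\rfloor\}$, so that $T\ge\gamma^2/(2\sigma)$ and $T/\gamma\le1/\kappa$. For a list $\omega=(x_l,u_l,\xi_l)_{l\le T}$ in $\X\times[-1,1]\times\{\pm1\}$ and any function $h$ on $\X$, put
\[
A_\omega(h)=\frac1T\sum_{l=1}^T\xi_l(h(x_l)-u_l).
\]
Draw the pairs $(x_l,u_l)$ independently from $\nu$, and let the $\xi_l$ be independent random signs. Then
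\begin{align}\label{eq:cf}
\Phi_\nu(f):=\En_\omega\cos\left(\frac{TA_\omega(f)}{\gamma}\right)=\left(\En_\nu\cos\frac{f(x)-u}{\gamma}\right)^T=\left(1-\frac{Q^\gamma_\nu(f)}{2\gamma^2}\right)^T .
\end{align}
Since $0\le\chi_\gamma(s)\le s^2$, we have $Q^\gamma_\nu(f)\in[0,\sigma]$ for $f\in K$. On this interval the derivative of $q\mapsto(1-q/(2\gamma^2))^T$ is at most $-T/(4\gamma^2)\le-1/(8\sigma)$. This is immediate for $T=1$. For $T\ge2$ it follows from $Tq/(2\gamma^2)\le1/2$ and Bernoulli's inequality. The inverse map is thus $8\sigma$-Lipschitz. By contraction, \eqref{eq:radQ} reduces to
\begin{align}\label{eq:radPhi}
\En_\epsilon\sup_\nu\frac1r\sum_{i=1}^r\epsilon_i\Phi_\nu(f_i)\le4\theta .
\end{align}

\emph{Step 2: covering the lists.} Let $\Omega$ be the set of lists for which
\[
\frac1{rT}\sum_{i=1}^r\sum_{l=1}^T(f_i(x_l)-u_l)^2\le\frac\sigma\theta .
\]
This set does not depend on $\nu$. By Markov's inequality, it has probability at least $1-\theta$ under every $\nu$.

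Consider the convex set of mixtures $\mu$ of $f_1,\ldots,f_r$ whose weights satisfy $\mu_i\le2/r$. For such a mixture, $v_\mu(x_l)\le\frac2r\sum_i(f_i(x_l)-u_l)^2$. Apply Lemma~\ref{lem:scale} with $\alpha=\theta^4$ and $b=\theta^2\kappa$. It provides one of $2^{\cM(\theta^6\kappa)}$ functions $h$ such that, for all $\omega\in\Omega$,
\[
|A_\omega(m_\mu)-A_\omega(h)|\le\theta^4\cdot\frac{2\sigma}{\theta}+b\le2b .
\]
The last step uses \eqref{eq:kappa} and $\theta\le1/16$. The functions $\omega\mapsto A_\omega(m_\mu)/2$ therefore form a convex class on $\Omega$, bounded by $1$, that has a partition with $k=1+\cM(\theta^6\kappa)$ bits into sets of diameter at most $2b$.

By Lemma~\ref{lem:duality}, $\Omega$ has a partition with $\Lambda^2k$ bits with the following property. If $\omega,\omega'$ share a cell and $d_i=A_\omega(f_i)-A_{\omega'}(f_i)$, then $|\sum_i\mu_id_i|\le4\Lambda b$ for every $\mu$ as above. Let $s_i=\sign(d_i)$, and let bars denote averages over $i$. The uniform weights give $|\bar d|\le4\Lambda b$. The weights $\mu_i=\frac1r\big(1+\frac{s_i-\bar s}{2}\big)$ are also allowed, and for them
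\[
\sum_i\mu_id_i=(1-\bar s/2)\,\bar d+\frac1{2r}\sum_i|d_i| .
\]
Hence $\frac1r\sum_i|d_i|\le20\Lambda b$.

\emph{Step 3: conclusion.} Let $X(\omega)=\frac1r\sum_i\epsilon_i\cos(TA_\omega(f_i)/\gamma)$, which lies in $[-1,1]$. By Step 2, it oscillates by at most $20\Lambda b/\kappa=20\Lambda\theta^2\le\theta$ on each cell. The finite-class bound gives
\[
\En_\epsilon\sup_{\omega\in\Omega}X(\omega)\le\theta+\sqrt{2\Lambda^2k/r}\le2\theta .
\]
By \eqref{eq:cf}, for every $\nu$ we have $\frac1r\sum_i\epsilon_i\Phi_\nu(f_i)=\En_\omega X(\omega)\le\sup_\Omega X+2\theta$. This proves \eqref{eq:radPhi}, and with it \eqref{eq:radQ}.

Now let the $f_i$ be random, and let $D_\nu$ be the deviation inside the absolute value in the lemma. By symmetrization, $\En\sup_\nu D_\nu$ and $\En\sup_\nu(-D_\nu)$ are each at most $64\theta\sigma$. For a fixed $\nu_0$ we have $\En|D_{\nu_0}|\le\sigma/\sqrt r\le\theta\sigma$. The lemma follows from
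\[
\sup_\nu|D_\nu|\le\sup_\nu D_\nu+\sup_\nu(-D_\nu)+|D_{\nu_0}| . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:local}}]
We may assume that $K$ and $\cP(K,\sigma)$ are nonempty. Below, $\nu$ ranges over $\cP(K,\sigma)$ and $\lambda$ over mixtures supported on $K$.

\emph{The linear term.} We have $\En_\nu v_\lambda(x)\le\En_\lambda Q_\nu(f)\le\sigma$. Apply Lemma~\ref{lem:scale} with $\alpha=\theta$ and $b=\theta\sigma$. Since $\theta^2\sigma\ge\beta$, it provides one of at most $2^{\cM(\beta)}$ functions $h$ such that, for all $\nu$,
\[
|\En_\lambda Z_\nu(f)-Z_\nu(h)|\le3\,\En_\nu|m_\lambda(x)-h(x)|\le6\theta\sigma .
\]
So the convex class of functions $\nu\mapsto\En_\lambda Z_\nu(f)/6$, which is bounded by $1$, has a partition with $\cM^\star(\beta)$ bits into sets of diameter at most $2\theta\sigma$. Lemma~\ref{lem:duality} gives a partition of $\cP(K,\sigma)$ with $\Lambda^2\cM^\star(\beta)$ bits. On its cells each $Z_\nu(f)$, $f\in K$, oscillates by at most $12\Lambda\theta\sigma\le\sigma/(4\Lambda)$.

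\emph{Splitting the square.} Let $\gamma_j=2^j\sqrt{\theta\sigma}$, and let $J$ be the first index with $\gamma_J\ge\theta^{-1/2}$. Then $1\le J\le\Lambda$ and $\gamma_J<2\theta^{-1/2}$. For $0\le j<J$, put
\[
\psi_j(s)=\chi_{\gamma_{j+1}}(s)-\chi_{\gamma_j}(s)=4\gamma_j^2\Big(1-\cos\frac s{2\gamma_j}\Big)^2,\qquad\Psi^j_\nu(f)=\En_\nu\psi_j(f(x)-u).
\]
We have $0\le\chi_{\gamma_0}\le4\theta\sigma$. For $|s|\le2$ we also have $0\le s^2-\chi_{\gamma_J}(s)\le s^4/(12\gamma_J^2)\le\theta s^2$. Therefore
\begin{align}\label{eq:split}
0\le Q_\nu(f)-\sum_{j<J}\Psi^j_\nu(f)\le5\theta\sigma\qquad\text{for }f\in K .
\end{align}
Differentiating gives $|\psi_j'(s)|\le4\gamma_j\big(1-\cos\frac s{2\gamma_j}\big)\le s^2/(2\gamma_j)$. Thus for $f,f'\in K$,
\begin{align}\label{eq:stable}
|\Psi^j_\nu(f)-\Psi^j_\nu(f')|\le\frac{\|f-f'\|}{2\gamma_j}\big(Q_\nu(f)+Q_\nu(f')\big)\le\frac{\sigma\|f-f'\|}{\gamma_j}.
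\end{align}

\emph{Encoding a mixture.} For $j<J$, let
\[
a_j=\theta\gamma_j,\qquad b_j=\tfrac12\theta^6\min\{\gamma_j,\sigma/\gamma_j\},\qquad r_j=\big\lceil2\Lambda^{10}(1+\cM(b_j))\big\rceil .
\]
Then $a_j,b_j\le1$, and
\begin{align}\label{eq:product}
a_jb_j=\tfrac12\theta^7\min\{\gamma_j^2,\sigma\}\ge\tfrac12\theta^8\sigma\ge\theta^9\delta=\beta .
\end{align}
The sample size $r_j$ is large enough for Lemma~\ref{lem:sampling} at both $\gamma_j$ and $\gamma_{j+1}$. So for each $\lambda$ and each $j<J$ there are $f_{j,1},\ldots,f_{j,r_j}\in K$ with
\begin{align}\label{eq:sampled}
\sup_\nu\Big|\En_\lambda\Psi^j_\nu(f)-\frac1{r_j}\sum_{i=1}^{r_j}\Psi^j_\nu(f_{j,i})\Big|\le258\,\theta\sigma .
\end{align}
For each $f_{j,i}$, record an element within distance $a_j$ of it in a fixed smallest $a_j$-net of $\F$. By \eqref{eq:sandwich} and \eqref{eq:product}, the logarithm of the number of possible records is at most
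\[
\sum_{j<J}r_j\cM(a_j)\le3\Lambda^{11}\cM^\star(\beta).
\]
If $\lambda$ and $\lambda'$ have the same record, their corresponding samples at level $j$ are within $2\theta\gamma_j$ of each other. Combining \eqref{eq:split}, \eqref{eq:stable} and \eqref{eq:sampled},
\[
\sup_\nu|\En_\lambda Q_\nu(f)-\En_{\lambda'}Q_\nu(f)|\le(5+518J)\,\theta\sigma\le523\,\Lambda^{-3}\sigma .
\]

\emph{The quadratic term.} Apply Lemma~\ref{lem:duality} to the convex class of functions $\nu\mapsto\En_\lambda Q_\nu(f)/\sigma$, which is bounded by $1$, with $\varepsilon=523\Lambda^{-3}$. We obtain a partition of $\cP(K,\sigma)$ with $3\Lambda^{13}\cM^\star(\beta)$ bits. On its cells each $Q_\nu(f)$, $f\in K$, oscillates by at most $523\Lambda^{-2}\sigma\le\sigma/(4\Lambda)$. The common refinement with the partition for the linear term has at most $\Lambda^{14}\cM^\star(\beta)$ bits.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:summary}}]
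Let $\sigma_i=4\cdot2^{-i}$. We carry out stages $i=0,1,\ldots$ as long as $\sigma_i\ge\delta$, so there are at most $\Lambda$ stages. At the start of stage $i$, each current cell $E$ carries a set $K_E\subseteq\F$ with $E\subseteq\cP(K_E,\sigma_i)$. Initially there is one cell, $E=\cP$, with $K_E=\F$.

In stage $i$, split $E$ according to Lemma~\ref{lem:local} applied to $(K_E,\sigma_i)$. To each resulting cell $E'$ assign
\[
K_{E'}=\Big\{f\in K_E:~\sup_{\nu\in E'}Q_\nu(f)\le\sigma_{i+1}\Big\}.
\]
Then $E'\subseteq\cP(K_{E'},\sigma_{i+1})$, as required. The final partition has at most $\Lambda^{15}\cM^\star(\beta)$ bits.

Fix a final cell and $f\in\F$, and follow the nested cells that contain this final cell. Suppose $f$ is dropped at stage $i$, that is, $f\in K_E\setminus K_{E'}$. On $E'$, both $Z_\nu(f)$ and $Q_\nu(f)$ oscillate by at most $\sigma_i/(4\Lambda)$. Since $Q_\nu(f)>\sigma_i/2$ for some $\nu\in E'$, we have $Q_{\nu'}(f)\ge\sigma_i/4$ for all $\nu'\in E'$. Both oscillations are thus at most $Q_{\nu'}(f)/\Lambda$.

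If $f$ is never dropped, it is treated in the last stage, where $\sigma_i<2\delta$. Both oscillations are then at most $\delta/\Lambda$. In either case \eqref{eq:summary} holds.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:half}}]
Take a forecaster with regret at most $V$ against $\F$. We use it to play the game \eqref{eq:rel}. Write $B_t(w)=\frac34f_0(x_t)+\frac14w$. When the forecaster predicts $B_t(q_t)$, we play the projection $u_t$ of $q_t$ onto $[-1,1]$. After seeing $y_t$, we set
\[
w_t=\begin{cases}2y_t-u_t&\text{if }(y_t-u_t)(q_t-u_t)\le0,\\ u_t&\text{otherwise,}\end{cases}
\]
and give the forecaster the response $B_t(w_t)$. This response lies in $[-2,2]$ because $|w_t|\le5$.

In both cases $(q_t-u_t)(u_t-w_t)\ge0$, so $(q_t-w_t)^2\ge(u_t-w_t)^2$. Hence for every $f\in\F$,
\[
(q_t-w_t)^2-(f(x_t)-w_t)^2\ge2(w_t-u_t)(f(x_t)-u_t)-(f(x_t)-u_t)^2\ge2\phi_{x_t,u_t,y_t}(f).
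\]
The last step is an equality in the first case. In the second case, $u_t=\pm1$ and $y_t-u_t$ has the sign of $u_t$. Then $(y_t-u_t)(f(x_t)-u_t)\le0$, and the inequality holds again.

The left side is $16$ times the regret of the forecaster on round $t$ against $\frac34f_0+\frac14f$, which belongs to $\F$. Summing over $t$, our strategy guarantees $\sup_f\sum_t\phi_{x_t,u_t,y_t}(f)\le8V$. By \eqref{eq:rel}, no strategy can guarantee less than $\Rel_0(0)$. Now let $V$ decrease to $V_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:forecaster}}]
In both parts the state of the forecaster is the counter, which occupies at most $L(k+2)$ bits.

(i) Let $\nu,\nu'$ share a cell and let $c\in[0,1]$. By \eqref{eq:summary}, pointwise on $\F$,
\begin{align}\label{eq:absorb}
P^{c+3/\Lambda}_{\nu'}-P^c_\nu=2(Z_{\nu'}-Z_\nu)-c(Q_{\nu'}-Q_\nu)-\frac3\Lambda(Q_{\nu'}+\delta)\le0 .
\end{align}
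We use this inequality in both directions. Note that $P^c_\nu$ is affine in $\nu$ and nonincreasing in $c$, and that $e(I)\le3L/\Lambda\le1/4$.

First take $(\nu,\nu')=(a_I,r_I)$. For a block $I$ with halves $I',I''$, we get
\[
|I|P^{1/2+e(I)}_{r_I}\le|I'|P^{1/2+e(I')}_{r_{I'}}+|I''|P^{1/2+e(I'')}_{r_{I''}} .
\]
For $I=\{t\}$, we get $P^{1/2+e(I)}_{r_I}\le P^{1/2}_{z_t}\le\phi_{x_t,\hat y_t,y_t}$. Applying these bounds to the blocks that end at $t$ gives $\ell_t\le\ell_{t-1}+\phi_{x_t,\hat y_t,y_t}$. By monotonicity and the choice of $\hat y_t$, it follows that $\Rel_t(\ell_t)\le\Rel_{t-1}(\ell_{t-1})$. Since $\ell_0=0$, Lemma~\ref{lem:half} yields
\begin{align}\label{eq:final}
\sup_{f\in\F}\ell_n(f)\le\Rel_0(0)\le8V_n .
\end{align}

Next take $(\nu,\nu')=(r_I,a_I)$ in \eqref{eq:absorb}. Induction on $|I|$ shows that
\[
|I|P^c_{r_I}\ge\sum_{t\in I}P^{c+e(I)}_{z_t}\qquad\text{whenever }0\le c\le1-e(I).
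\]
Choose $c=1/2+e(I)$ and sum over $I\in\cD_n$. For every $f\in\F$,
\[
\ell_n(f)\ge\sum_{t=1}^nP^1_{z_t}(f)=\sum_{t=1}^n\left[(\hat y_t-y_t)^2-(f(x_t)-y_t)^2\right]-n\delta .
\]
Together with \eqref{eq:final}, this proves (i).

(ii) Let $\iota_x$ denote the function $f\mapsto f(x)$ on $\F$. We use the Rademacher relaxation
\[
U_t(\ell)=\sup_\x\En\sup_{f\in\F}\Big[\ell(f)+6\sum_{j=1}^{n-t}\epsilon_jf(\x_j(\epsilon))\Big].
\]
It is convex and $1$-Lipschitz, and it commutes with adding constants. Let $\ell_t=2\sum_{I\in\cD_t}|I|Z_{r_I}$ and $U^\pm=U_t(\ell_{t-1}\pm6\iota_{x_t})$. Predict $\hat y_t=(U^+-U^-)/12$, which lies in $[-1,1]$. With $g_t=(y_t-\hat y_t)/3\in[-1,1]$, convexity gives
\[
U_t\big(\ell_{t-1}+6g_t(\iota_{x_t}-\hat y_t)\big)\le\frac{1+g_t}2U^++\frac{1-g_t}2U^--6g_t\hat y_t=\frac{U^++U^-}2\le U_{t-1}(\ell_{t-1}).
\]
Here $6g_t(\iota_{x_t}-\hat y_t)=2Z_{z_t}$. By \eqref{eq:counter},
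\[
\sum_{t=1}^n\|\ell_t-\ell_{t-1}-2Z_{z_t}\|\le2nL\varepsilon .
\]
Hence $\sup_f\ell_n(f)\le U_0(0)+2nL\varepsilon=6\Rad_n+2nL\varepsilon$. Finally, regret is at most $\sup_f\sum_t2Z_{z_t}(f)\le\sup_f\ell_n(f)+2nL\varepsilon$.
\end{proof}

\end{document}
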